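\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\title{One Variance Ratio Decides Where Learning Stops\\[2pt]
       Under Partial Observability:\\[6pt]
       \large A Short Proof of G\"ozel's Location Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An actor-critic learner that sees only part of the state can pass over a good
policy and settle on a poor one. G\"ozel recently located that resting point
in closed form for a linear-quadratic problem. The derivation expands Gaussian
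fourth moments, solves a matrix covariance equation to leading order, and then
eliminates variables until a quartic discriminant factors.

We give a proof that needs none of these steps. Under fast sampling the
observation is the sum of two independent parts, one due to the hidden
disturbance and one due to exploration. The learner responds only to the
correlation between successive observations. If $R$ is the ratio of the
exploration part's variance to the disturbance part's, and $\kappa$ is the gain
per sample, the resting condition becomes $R(R+\kappa)=1$.

The left side increases from zero to infinity, so existence, uniqueness and the
closed form can be read off together. We derive everything from the model, for
any finite number of hidden components and with their feedback retained. The
same decomposition gives G\"ozel's law for the deployed cost in three lines.
\end{abstract}

\section{Introduction}\label{sec:intro}

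The resting point of an actor-critic learner is the answer to two questions.
The first is about the loop: which statistics does a given policy produce? The
second is about the learner: which statistics would make it keep that policy?
Learning stops where the two answers agree.

\citet{gozel2026} solved this problem for a controlled coordinate driven by a
hidden Gaussian state. The main theorem of that paper, its Theorem~1, is the
\emph{location law}. As the sampling period $h$ shrinks, the expected update
vanishes at a gain asymptotic to $\chi/h$, where $\chi$ is the unique root of
an explicit equation involving one parameter. The law is G\"ozel's. Our
contribution is a simpler proof.

\paragraph{Why one ratio is enough.} A fast loop forgets its past in a few
samples, and the hidden state barely moves in that time. The observation is
therefore a frozen random offset plus filtered exploration noise. The offset
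has lag-one correlation $1$. The filtered noise has lag-one correlation
$1-\kappa$, where $\kappa$ is the gain multiplied by $h$. The correlation $p$
of their sum is the average of these two numbers, weighted by variance.

The learner cannot separate the two parts. In effect it regresses the next
observation on the current one, and in the limit it keeps its policy when
$p(p+\kappa)=1$. Writing $p$ in terms of the variance ratio $R$ returns the
same equation with $R$ in place of $p$. The gain from this change is that $R$
is positive and visibly increasing in $\kappa$.

\paragraph{Contributions.} Each stage of the original argument is replaced by
a simpler one.

\begin{itemize}\itemsep3pt
  \item \emph{The loop} (\S\ref{sec:split}). We take the limit of the
    observation itself. No matrix equation is solved and no covariance
    between hidden components is estimated.
  \item \emph{The learner} (\S\ref{sec:critic}). The critic's fixed point and
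    the actor's update are read from two coefficients of one conditional
    expectation. This replaces two fourth-moment expansions.
  \item \emph{The root} (\S\ref{sec:law}). A one-line identity makes the
    fixed-point condition monotone. Uniqueness is known before the equation
    is solved.
  \item \emph{The cost} (\S\ref{sec:cost}). The limit taken in the first stage
    also gives the deployed cost, which originally had a separate proof.
\end{itemize}

Like the original, our argument concerns expected updates and makes no claim
about convergence of the stochastic iterates. Section~\ref{sec:limitations}
gives its exact scope.

\section{Setting: a sampled loop with a hidden disturbance}\label{sec:model}

\subsection{Environment}

We use the model of \citet{gozel2026}. The agent sees $v$ and does not see
$z_1,\dots,z_N$:
\[
  \dd v=\Bigl(\sum_i z_i+u\Bigr)\dd t,\qquad
  \dd z_i=(-\gamma_i z_i-c_i v)\,\dd t+\sqrt{2\Theta\gamma_i c_i}\,\dd W_i .
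\]
Here $\gamma_i,c_i,\Theta>0$ and the $W_i$ are independent Wiener processes.
We consider solutions that are bounded in $L^2$ on the whole time axis, as is
the case in the stationary regime. For these, solving for each $z_i$ by
variation of constants gives the equivalent equation
\begin{equation}\label{eq:loop}
  \dot v=\zeta-K*v+u,\qquad
  (K*v)(t)\coloneqq\int_0^\infty K(\tau)\,v(t-\tau)\,\dd\tau ,
\end{equation}
with $K(\tau)=\sum_i c_i e^{-\gamma_i\tau}$. The disturbance $\zeta$ is a sum
of independent stationary Ornstein-Uhlenbeck processes. It is centred, Gaussian
and mean-square continuous, with variance $\Theta K(0)$.

On $[nh,(n+1)h)$ the control is held at
\begin{equation}\label{eq:policy}
  u_n=-k v_n+\eta_n,\qquad v_n\coloneqq v(nh),
\end{equation}
where the $\eta_n$ are i.i.d.\ $\mathcal N(0,s_e)$ and independent of $\zeta$.
During learning $s_e>0$.

\paragraph{Notation.} Put $\kappa\coloneqq kh$. When a single transition is in
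view, $(v,\eta,u,v')$ stands for $(v_0,\eta_0,u_0,v_1)$. We use three
statistics of that transition:
\[
  m_2\coloneqq\E[v^2],\qquad p\coloneqq\E[vv']/m_2,\qquad
  g\coloneqq\E[\eta v']/s_e .
\]

\subsection{Learning algorithm}

Fix cost weights $q\ge0$ and $r>0$, and a discount factor $\beta=e^{-\rho h}$
with $\rho>0$. A critic $V(v)=\theta_0+\theta_1v+\theta_2v^2$ has
temporal-difference error
\[
  \delta=h(qv^2+ru^2)+\beta V(v')-V(v).
\]
It is at its TD(0) fixed point when $\delta$ is orthogonal to $1$, $v$ and
$v^2$. With the critic there, the actor moves $k$ against the expected
score-function update
\[
  \hat g(k)\coloneqq-\E[\delta\,v\eta]/s_e .
\]

\subsection{The observation splits in two}\label{sec:split}

Let $y_n\coloneqq\sum_{j\ge0}(1-\kappa)^j\eta_{n-1-j}$ be the exploration noise
after filtering by the feedback. Up to the scale $h$, the observation is this
sequence plus an offset.

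\begin{lemma}[Frozen disturbance]\label{lem:split}
Let $\zeta$ be any stationary, mean-square-continuous process with finite
second moment, let $K$ be integrable, and let $s_e\ge0$. Fix a compact interval
$I\subset(0,2)$. For small $h$ and all $\kappa\in I$, the loop
\eqref{eq:loop}--\eqref{eq:policy} has a unique $L^2$-bounded solution. It is
linear and causal in $(\zeta,\eta)$, stationary under time shifts by $h$, and
$L^2$-continuous in $\kappa$. As $h\to0$, uniformly on $I$,
\begin{equation}\label{eq:split}
  \sup_t\|v(t)\|_{L^2}=O(h),\qquad
  \frac{v_n}{h}=\frac{\zeta(0)}{\kappa}+y_n+o(1)\ \text{ in }L^2
  \quad(n=0,1).
\end{equation}
\end{lemma}

The proof is a geometric series (Appendix~\ref{app:split}). In our model the
two parts in \eqref{eq:split} are centred and independent, with variances
\[
  D\coloneqq\frac{\Theta K(0)}{\kappa^2},\qquad
  Y\coloneqq\frac{s_e}{1-(1-\kappa)^2}=\frac{s_e}{\kappa(2-\kappa)} .
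\]
Since $y_1=(1-\kappa)y_0+\eta_0$, their sum has variance and lag-one covariance
\begin{equation}\label{eq:MX}
  M\coloneqq D+Y,\qquad X\coloneqq D+(1-\kappa)Y .
\end{equation}
These are G\"ozel's functions $M$ and $X$, the second being written there as
$(1-\kappa)M+\Theta K(0)/\kappa$. Inner products pass to $L^2$ limits, so
\begin{equation}\label{eq:limits}
  m_2/h^2\to M,\qquad p\to X/M,\qquad g/h\to1
  \qquad\text{uniformly on }I.
\end{equation}

\section{The critic and the actor from one regression}\label{sec:critic}

We turn from the loop to the learner. By Lemma~\ref{lem:split}, the triple
$(v,\eta,v')$ is centred and jointly Gaussian, and $\eta$ is independent of
$v$. Regression therefore gives
\begin{equation}\label{eq:regression}
  v'=pv+g\eta+\varepsilon,\qquad
  \varepsilon\text{ centred and independent of }(v,\eta).
\end{equation}
So $\E[\delta\mid v,\eta]$ is a quadratic polynomial. The critic sets its $v^2$
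coefficient to zero, and the actor responds to its $v\eta$ coefficient.
Appendix~\ref{app:critic} displays the polynomial and so proves the following
formulas, which are those of \citet[Propositions~1 and~2]{gozel2026}.

\begin{proposition}[Critic and expected update]\label{prop:critic}
In the stationary Gaussian loop with $m_2>0$, the critic has a unique fixed
point, and
\[
  \theta_2=\frac{h(q+rk^2)}{1-\beta p^2},\qquad
  \hat g(k)=2m_2\,(hrk-\beta\theta_2\,pg).
\]
\end{proposition}

Stationarity gives $|p|\le1$, so $(1-\beta p^2)/(2r\kappa m_2)$ is positive.
Multiplying $\hat g$ by this factor shows that it has the sign of
\begin{equation}\label{eq:Phi}
  \Phi_h(\kappa)\coloneqq 1-\beta p^2
    -\beta p\,\frac gh\Bigl(\kappa+\frac{qh^2}{r\kappa}\Bigr)
  \;\xrightarrow[\;h\to0\;]{}\;\frac{M^2-X^2-\kappa XM}{M^2}.
\end{equation}
By \eqref{eq:limits}, the convergence is uniform on compact subintervals of
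$(0,2)$.

\section{Fixed points of the expected update: the location law}\label{sec:law}

It remains to find where the limit in \eqref{eq:Phi} vanishes. Put
\[
  \sigma\coloneqq\frac{s_e}{\Theta K(0)},\qquad
  R\coloneqq\frac YD=\frac{\sigma\kappa}{2-\kappa}.
\]

\begin{theorem}[Location law; G\"ozel's Theorem 1]\label{thm:chi}
For each $\sigma>0$, the equation $M^2-X^2=\kappa XM$ has a unique root
$\kappa=\chi$ in $(0,2)$, and this root is simple. It is characterized by
either of the equivalent relations
\begin{equation}\label{eq:closed}
  \sigma=\frac{(2-\chi)\bigl(\sqrt{4+\chi^2}-\chi\bigr)}{2\chi},
  \qquad\qquad
  \sigma\chi^2(\sigma+2-\chi)=(2-\chi)^2 .
\end{equation}
The map $\chi\mapsto\sigma$ is a strictly decreasing bijection from $(0,2)$ to
$(0,\infty)$.
\end{theorem}

\begin{proof}
By \eqref{eq:MX}, $X=M-\kappa Y$ and $X+\kappa M=M+\kappa D$. Hence
\begin{equation}\label{eq:key}
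  M^2-X(X+\kappa M)=\kappa\,(Y^2+\kappa DY-D^2)
  =\kappa D^2\bigl[R(R+\kappa)-1\bigr].
\end{equation}
As $\kappa$ crosses $(0,2)$, the ratio $R$ rises from $0$ to $\infty$ with
positive derivative, and therefore so does $R(R+\kappa)$. Thus \eqref{eq:key}
has exactly one zero, and it is simple.

The positive solution of $R(R+\chi)=1$ is $R=(\sqrt{4+\chi^2}-\chi)/2$, which
is the first relation. Multiplying $R(R+\chi)=1$ by $(2-\chi)^2$ gives the
second. Each of $\sigma$ and $\chi$ thus determines the other. The
correspondence is strictly decreasing because $R(R+\kappa)$ is strictly
increasing in both $\sigma$ and $\kappa$.
\end{proof}

The root describes the learner at small positive $h$ in the following sense.

\begin{corollary}[Zeros of the expected update]\label{cor:zeros}
Let $I\subset(0,2)$ be a compact interval with $\chi$ in its interior. For any
number of hidden components and all small $h$, the update $\hat g$ has a zero
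$k_{\mathrm{eq}}$ with $k_{\mathrm{eq}}h\in I$. Every choice of such zeros
satisfies $k_{\mathrm{eq}}h\to\chi$.
\end{corollary}

\begin{proof}
The functions $\Phi_h$ are continuous by Lemma~\ref{lem:split}. They converge
uniformly on $I$ to a continuous function that changes sign at $\chi$ and has
no other zero.
\end{proof}

\paragraph{What the learner believes.} The law has a reading in control terms,
which the proof does not need. Equation \eqref{eq:regression} can be written
$v'=(p+gk)v+gu+\varepsilon$. In the limit, the apparent open-loop pole is
$p+\kappa=1+\kappa D/M$, which exceeds $1$. The hidden offset makes an
integrator look unstable. The condition $p(p+\kappa)=1$ then places the
apparent closed-loop pole at the reciprocal of the unstable one, as a
minimum-energy regulator would.

\section{The deployed cost from the same limit}\label{sec:cost}

Deployment switches exploration off. Only the offset in \eqref{eq:split} is
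then left, and its cost is immediate. Let
$J\coloneqq h^{-1}\int_0^h\E[qv(t)^2+ru_0^2]\,\dd t$ be the stationary mean
cost rate, and let $\bar\zeta_n$ be the average of $\zeta$ over $[nh,(n+1)h)$.

\begin{theorem}[Cost law; G\"ozel's Theorem 3 when $K=0$]\label{thm:cost}
Take $\zeta$ and $K$ as in Lemma~\ref{lem:split}, and $s_e=0$. As $h\to0$,
uniformly for $\kappa$ in compact subintervals of $(0,2)$,
\[
  J\to r\,\E[\zeta(0)^2],\qquad \sup_t q\,\E[v(t)^2]\to0,\qquad
  \E[(u_n+\bar\zeta_n)^2]\to0 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:split} with $y=0$, we have $\sup_t\E[v(t)^2]=O(h^2)$ and
$u_0=-\kappa v_0/h\to-\zeta(0)$ in $L^2$. This gives the first two limits. The
third follows from $\bar\zeta_0\to\zeta(0)$ in $L^2$ and stationarity.
\end{proof}

Because the convergence is uniform, it also holds along the gains of
Corollary~\ref{cor:zeros}.

\section{Limitations}\label{sec:limitations}

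Theorem~\ref{thm:chi} is the full statement of G\"ozel's Theorem~1, and it has
the same scope. Its uniqueness claim is about the limiting equation.
Corollary~\ref{cor:zeros} does not count the zeros at positive $h$, and it says
nothing about gains with $kh$ tending to $0$ or $2$.

The location law uses Gaussianity to make the residual in
\eqref{eq:regression} independent of $(v,\eta)$. We do not treat the location
for other distributions. Nor do we reprove the source's convergence rates in
$h$ or its results on $\lambda$-returns, on which the location law does not
depend.

\section{Related work}\label{sec:related}

The only earlier proof of the location law that we know is in
\citet[Appendix~A]{gozel2026}. After computing the moments, it reduces the
condition to a quadratic in $M$, substitutes to get a second quadratic, factors
the quartic discriminant and selects a branch. Uniqueness comes last, from
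differentiating the resulting radical. The summands $D$ and $Y$ already appear
in that paper's formula for $M$. The step added here is to work with their
ratio, through \eqref{eq:key}.

The sampled recursion behind Lemma~\ref{lem:split} is G\"ozel's Lemma~1.
Appendix~B of that paper sums it and applies dominated convergence to a double
series of covariances, without exploration or hidden feedback. We apply the
same device to the random variables, where a single series suffices and serves
both laws. Freezing a slow variable is the basic idea of singular perturbation
theory \citep{kokotovic1986}, and our treatment of $K*v$ is a small-gain
argument \citep{zames1966}.

The regression in \S\ref{sec:critic} is a Gaussian case of a known principle:
temporal-difference learning solves the one-step model fitted to its data. See
\citet{singh1994} for aliased observations, \citet{boyan2002} and
\citet{parr2008} for linear features, and \citet{kara2026} for general
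non-Markov processes. The reflection of unstable poles by a minimum-energy
regulator is classical \citep{kwakernaak1972}. These works are credited for
ideas, and none of their results is assumed in our proofs.

\section{Conclusion}\label{sec:conclusion}

Under fast sampling the observation is an offset plus filtered exploration
noise. A regression shows that the learner sees this mixture through its
lag-one correlation, and one identity turns its resting condition into
$R(R+\kappa)=1$. The location law is the solution of that equation. The cost
law is the price of cancelling the disturbance that produces the offset.

\appendix
\section{Proofs for Sections \ref{sec:model} and \ref{sec:critic}}

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

Write $\|f\|\coloneqq\sup_t\|f(t)\|_{L^2}$ and
$a\coloneqq\max_{\kappa\in I}|1-\kappa|<1$. A bar denotes the average over a
sampling interval. For a bounded forcing $f$, integrating $\dot v=f-kv_n$ gives
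$v_{n+1}=(1-\kappa)v_n+h\bar f_n$. The only bounded solution, $v=Sf$, is
therefore
\[
  v_n=h\sum_{j\ge0}(1-\kappa)^j\bar f_{n-1-j},\qquad
  v(nh+s)=(1-ks)v_n+\int_0^s f(nh+\tau)\,\dd\tau\quad(0\le s\le h).
\]
Since $|1-ks|\le1$, we have $\|Sf\|\le h\bigl(1+(1-a)^{-1}\bigr)\|f\|$.

Regard $\eta$ as a step function. The loop reads $v=S(\zeta+\eta-K*v)$, and
$\|K*v\|\le\|v\|\int_0^\infty|K|$. For small $h$ the right side is a
contraction in $v$ with constant at most $1/2$ throughout $I$. So there is a
unique bounded solution, and $\|v\|\le2\|S(\zeta+\eta)\|=O(h)$. The iterates
starting from $0$ are linear and causal in $(\zeta,\eta)$, commute with shifts
by $h$, and are continuous in $\kappa$. Their uniform limit $v$ inherits these
properties, and commuting with the shifts makes it stationary.

Now $\|K*v\|=O(h)$ and $\sum_j(1-\kappa)^j=1/\kappa$, so the series for $v_n$
gives
\[
  \Bigl\|\frac{v_n}{h}-\frac{\zeta(0)}{\kappa}-y_n\Bigr\|_{L^2}
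  \le\sum_{j\ge0}a^j\,\bigl\|\bar\zeta_{n-1-j}-\zeta(0)\bigr\|_{L^2}+O(h).
\]
The bound does not depend on $\kappa\in I$. For $n=0,1$, each norm in the sum
is at most $2\|\zeta\|$ and tends to $0$ by mean-square continuity. Dominated
convergence gives \eqref{eq:split}. \qed

\subsection{Proof of Proposition~\ref{prop:critic}}\label{app:critic}

Substitute \eqref{eq:policy} and \eqref{eq:regression} into $\delta$ and
average over $\varepsilon$:
\begin{align*}
  \E[\delta\mid v,\eta]
  ={}&\bigl[h(q+rk^2)-(1-\beta p^2)\theta_2\bigr]v^2
      -2\bigl[hrk-\beta\theta_2\,pg\bigr]v\eta\\
     &-(1-\beta p)\theta_1v-(1-\beta)\theta_0+\psi(\eta),
\end{align*}
where
$\psi(\eta)=hr\eta^2+\beta\theta_1g\eta+\beta\theta_2(g^2\eta^2+\E[\varepsilon^2])$.

Averaging over $\eta$ leaves a quadratic in the nondegenerate Gaussian $v$. It
is orthogonal to $1$, $v$ and $v^2$ exactly when its coefficients vanish. As
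$|p|\le1$ and $\beta<1$, this gives the stated $\theta_2$, then $\theta_1=0$,
and then a unique $\theta_0$.

Because $v$ and $\eta$ are independent and centred, a polynomial in either one
alone is orthogonal to $v\eta$. Only the cross term contributes to $\hat g$,
and $\E[v^2\eta^2]=m_2s_e$ gives the stated formula. \qed

\section{Assumptions ledger}

\begin{center}\small
\begin{tabular}{lll}
  \toprule
  statement & scope & rests on\\
  \midrule
  Lemma~\ref{lem:split} & stationary, mean-square-continuous $\zeta$;
    integrable $K$ & the model\\
  Proposition~\ref{prop:critic} & stationary Gaussian loop; no limit in $h$
    & \eqref{eq:regression}\\
  Theorem~\ref{thm:chi} & every $\sigma>0$ & definitions \eqref{eq:MX}\\
  Corollary~\ref{cor:zeros} & coupled model, any $N$, small $h$
    & the three above\\
  Theorem~\ref{thm:cost} & as Lemma~\ref{lem:split}, with $s_e=0$
    & Lemma~\ref{lem:split}\\
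  \bottomrule
\end{tabular}
\end{center}

\end{document}
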